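\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem*{theoremA}{Theorem~\ref{t:main}}
\theoremstyle{definition}
\newtheorem{question}[definition]{Question}
\theoremstyle{remark}
\newtheorem{remark}[definition]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\FD}{\dim_{\mathrm{fun}}}
\newcommand{\PD}{\dim_{\mathrm{p.VC}\Delta}}
\newcommand{\Pdim}{\operatorname{Pdim}}

\title{On the Persistent Pseudodimension\\ of a Typical ReLU Network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The persistent pseudodimension is a version of VC dimension that sees only an arbitrarily small neighborhood of one parameter. Grigsby and Lindsey proposed it as a route to local generalization bounds. They bounded it below by the functional dimension, which is at most the number $D$ of parameters, and conjectured that the two agree almost everywhere. We determine its order at a typical parameter. For ReLU networks of width $n$, input dimension at least $n$ and depth $d\le n^{1/200}$, with Gaussian weights and arbitrary biases, it is $\Theta(Dd\log n)$ with overwhelming probability. This is the order of the pseudodimension of the entire architecture, so localizing gains only an absolute constant factor.
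\end{abstract}

\section{Introduction}

Suppose that a model is chosen from a parameterized family
\[\mathcal F:\Omega\times\R^{n_0}\to\R,\qquad \Omega=\R^D,\]
using independent samples. Classical learning theory guarantees that training and test error are close once the sample size is large compared with the pseudodimension $\Pdim(\mathcal F)$. For ReLU networks with $d$ layers and $U$ neurons, Bartlett, Harvey, Liaw and Mehrabian \cite{BHLM} proved that
\begin{equation}\label{e:global}
\Pdim(\mathcal F)=O(Dd\log U),
\end{equation}
and gave a nearly matching example. In practice, networks generalize from far fewer samples. The example uses carefully designed weights, so one may hope that the family is much simpler near a typical parameter.

Grigsby and Lindsey \cite{GL} made this hope precise. A finite set $Z$ of inputs is \emph{persistently pseudoshattered} at $\theta$ if, for every $\epsilon>0$, the differences $F_{\theta'}-F_\theta$ with $\|\theta'-\theta\|<\epsilon$ realize all $2^{|Z|}$ strict sign patterns on $Z$. The largest size of such a set is the \emph{persistent pseudodimension} $\PD(\theta)$. Their main theorem \cite[Thm.~4]{GL} asserts that, for almost every $\theta$,
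\begin{equation}\label{e:GL}
\FD(\theta)\le\PD(\theta)\le\sup_Z r_\R\big(\mathbf JE^R_Z(\theta)\big).
\end{equation}
The left side is the functional dimension \cite{GLMW}, which is at most $D$, and the right side is a rank that we recall in Section~\ref{s:prelim}. They conjectured that the first inequality is an equality almost everywhere.

We show that the lower bound in \eqref{e:GL} can typically be raised all the way to the global bound \eqref{e:global}. Call the weights $W=(W^1,\dots,W^d)$ \emph{Gaussian} if their entries are independent centered Gaussians whose positive variance depends only on the layer.

\begin{theoremA}
There are absolute constants $c,C,n_*>0$ with the following property. Consider the architecture $(n_0,n,\dots,n\,|\,1)$ with $d-1$ hidden layers, where $n_0\ge n\ge n_*$ and $2\le d\le n^{1/200}$. If $W$ is Gaussian, then with probability at least $1-\exp(-cn^{1/100})$, every choice of biases $b$ satisfies
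\[c\,Dd\log n\le\PD(W,b)\le\Pdim(\mathcal F)\le C\,Dd\log n .\]
\end{theoremA}

At such a parameter, a generalization bound in terms of persistent pseudodimension improves on the classical one by at most a constant factor. The same holds for Gibbs posteriors of sufficiently wide networks (Corollary~\ref{c:gibbs}).

We also evaluate the outer terms of \eqref{e:GL} (Theorem~\ref{t:ranks}). Its three terms typically have orders
\[D,\qquad Dd\log n,\qquad n_0n^{d-1}.\]
So the conjectured equality typically fails, by a factor of order exactly $d\log n$. For $d=2$ the second inequality of \eqref{e:GL} fails too. Its proof rests on a reduction to parametrically smooth batches, and Remark~\ref{r:gap} locates the gap in that reduction.

The difficulty in Theorem~\ref{t:main} is that a network cannot be programmed by changing its weights when the change must be arbitrarily small. We program it through the input instead. First, we find an activation region that is \emph{neighborly}: any $n^{0.92}$ hidden neurons vanish together on one of its faces. Near that face they can be switched on, switched off or held at zero independently. Second, neurons held at zero respond to a small perturbation like a ReLU network whose weights are sums over active paths. By switching on suitable neurons, we give these sums prescribed values with very high accuracy. Third, we prescribe a network that extracts about $d\log n$ bits from the perturbation of one weight. This can be done for a constant fraction of the weights at once.

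Earlier work on the local complexity of ReLU families \cite{GLMW,BMB,GL,FFW} is based on Jacobian ranks, and the shattering lower bounds obtained in this way cannot exceed $D$. The lower bounds of \cite{BMM,BHLM} let the weights range over all of $\Omega$. Sample complexity near a reference parameter is studied in \cite{DG,MS}, at a fixed radius and margin.

Several of our tools have well-known sources. Bit extraction comes from \cite{BMM,BHLM}, and we implement it with the tent maps of \cite{Tel}. Neighborliness of random polytopes and the restricted isometry argument come from compressed sensing \cite{DT,CT,BDDW}. Random subset sums \cite{Lue,Bec} were used to prune random networks in \cite{Pen,CDN}, and repurposing a fixed network through its input is the idea of adversarial reprogramming \cite{EGS}. We prove the versions we need. For bounded depth we use a theorem of \cite{CMK} on unions of half-spaces.

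Here is an outline.
\begin{itemize}
\item Section~\ref{s:local} describes a network near a point where several neurons vanish.
\item Section~\ref{s:gauss} finds a neighborly region in a Gaussian network.
\item Section~\ref{s:tune} shows that path sums can be prescribed by switching neurons.
\item Section~\ref{s:shatter} constructs the shattered batches.
\item Section~\ref{s:main} proves Theorem~\ref{t:main} and discusses its consequences and hypotheses.
\item Section~\ref{s:ranks} computes the two ranks in \eqref{e:GL}.
\end{itemize}

\section{ReLU networks near a non-smooth point}\label{s:local}

\subsection{Preliminary definitions}\label{s:prelim}

A parameter $\theta=(W,b)$ determines
\[h^0(z)=z,\qquad y^\ell(z)=W^\ell h^{\ell-1}(z)+b^\ell,\qquad h^\ell(z)=\sigma(y^\ell(z)),\qquad F_\theta=y^d,\]
where $\sigma(t)=\max\{t,0\}$. Let $V_\ell$ be the set of neurons of layer $\ell$, let $V=V_1\cup\dots\cup V_{d-1}$, and let $o$ be the output neuron. We write $y_v$, $W_v$, $b_v$ for the pre-activation, incoming weights and bias of a neuron $v$. It is \emph{active} at $z$ if $y_v(z)>0$, and \emph{vanishes} at $z$ if $y_v(z)=0$.

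Following \cite{GL}, a point $z$ is \emph{parametrically smooth} for $\theta$ if $\mathcal F$ is a polynomial near $(\theta,z)$. This holds if no hidden neuron vanishes at $z$. Substituting $z$ leaves a polynomial $E^R_z(\theta)$ in the formal parameters. For a smooth batch $Z$, the matrix $\mathbf JE^R_Z(\theta)$ has the formal gradients of these polynomials as rows, and $r_\R$ is the dimension of their real span. The functional dimension $\FD(\theta)$ is the dimension of the span of the numerical gradients $\nabla_\theta F_\theta(z)$ over all smooth $z$.

Unless we say otherwise, the architecture is as in Theorem~\ref{t:main}, $n$ exceeds a large absolute constant, and $c,C$ are positive absolute constants that may change between lines. We put
\[\omega=n^{1/200},\qquad\delta=\exp(-\omega^2),\]
so $d\le\omega$. We have not optimized any exponents. With $n_1=\dots=n_{d-1}=n$, we have
\begin{equation}\label{e:D}
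D\le2\sum_{\ell=1}^{d-1}n\,n_{\ell-1}.
\end{equation}

\subsection{Path sums and one-sided derivatives}

For a directed path $\gamma$ in the computational graph, let $m(\gamma)$ be the product of its edge weights. Let $B\subseteq V$, $u\in V$ and $v\in V\cup\{o\}$. The \emph{path sum} $\kappa^B_{vu}$ is the sum of $m(\gamma)$ over all paths from $u$ to $v$ whose interior vertices lie in $B$. It is $0$ unless $u$ is in an earlier layer than $v$. The corresponding sums starting at the input vertices form a vector $g^B_v\in\R^{n_0}$. For an input vertex $i$, let $g^B_i$ be the $i$th standard basis vector.

The next lemma is a form of piecewise linearization, cf.~\cite{Gri}.

\begin{lemma}\label{l:tangent}
Let $B$ and $S$ be the sets of hidden neurons that are active and that vanish at $(\theta,z)$. Let $\dot\theta=(\dot W,\dot b)$ satisfy $\dot W_v=0$ and $\dot b_v=0$ for $v\in B$. For $v\in S\cup\{o\}$ in layer $\ell$, define recursively
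\[\eta_v=\dot W_v\cdot h^{\ell-1}(z)+\dot b_v+\sum_{u\in S}\kappa^B_{vu}\,\sigma(\eta_u).\]
Then $F_{\theta+t\dot\theta}(z)-F_\theta(z)=t\eta_o+o(t)$ as $t\searrow0$.
\end{lemma}

\begin{proof}
Let $\dot y_v$ be the right derivative of $y_v$ in $t$. By induction on the layer, it exists and equals
\[\dot W_v\cdot h^{\ell-1}(z)+\dot b_v+\sum_{u\in B\cap V_{\ell-1}}W_{vu}\,\dot y_u+\sum_{u\in S\cap V_{\ell-1}}W_{vu}\,\sigma(\dot y_u).\]
Substituting repeatedly for the $\dot y_u$ with $u\in B$ gives the stated recursion.
\end{proof}

To persistently pseudoshatter $Z$, it therefore suffices to find, for each sign pattern on $Z$, one direction $\dot\theta$ for which the numbers $\eta_o$ have those strict signs.

\subsection{Neighborly activation regions}

For $A\subseteq V$, write $A_\ell=A\cap V_\ell$. Put $s_v=1$ for $v\in A$ and $s_v=-1$ for $v\in V\setminus A$.

\begin{definition}
The set $A$ is \emph{balanced} if $\big||A_\ell|-n/2\big|\le n\omega^{-3}$ for $1\le\ell<d$. For balanced $A$, the pair $(W,A)$ is
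\begin{itemize}
\item \emph{nondegenerate} if $\kappa^A_{ou}\ne0$ for all $u\in V$, and for each hidden layer $\ell$ the vectors $g^A_v$, $v\in A_\ell$, span a space of dimension at least $n/3$;
\item \emph{neighborly} if, for every $S\subseteq V$ with $|S|\le n\omega^{-16}$, the vectors $g^A_v$, $v\in S$, are linearly independent and some $z$ satisfies
\begin{equation}\label{e:face}
g^A_v\cdot z=0\quad(v\in S),\qquad s_v\,g^A_v\cdot z>0\quad(v\in V\setminus S).
\end{equation}
\end{itemize}
\end{definition}

These conditions involve only the weights, but they give local coordinates for every choice of biases.

\begin{lemma}\label{l:chart}
Let $(W,A)$ be neighborly, let $b$ be arbitrary, and let $S\subseteq V$ satisfy $|S|\le n\omega^{-16}$.
\begin{enumerate}
\item There is a point $z_S$ at which the neurons of $S$ vanish and $s_vy_v>0$ for all $v\in V\setminus S$.
\item Suppose that vectors $\lambda_i\in\R^{n_0}$, $i\in I$, together with the $g^A_v$, $v\in S$, are linearly independent. For all sufficiently small reals $(a_v)_{v\in S}$ and $(e_i)_{i\in I}$, there is a point $z$ with
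\[y_v(z)=a_v\ \ (v\in S),\qquad s_vy_v(z)>0\ \ (v\in V\setminus S),\qquad\lambda_i\cdot(z-z_S)=e_i .\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\tilde y_v$ be the pre-activation of $v$ when the neurons of $A$ apply the identity and the other hidden neurons output $0$. It is an affine function with gradient $g^A_v$. Put $\varphi_u(t)=\sigma(-s_ut)$. The true output of $u$ is $\mathbf 1_{u\in A}\,y_u+\varphi_u(y_u)$, so
\begin{equation}\label{e:normal}
y_v(z)=\tilde y_v(z)+\sum_{u\in V}\kappa^A_{vu}\,\varphi_u(y_u(z)).
\end{equation}
By linear independence, some $z'$ has $\tilde y_v(z')=0$ for all $v\in S$. Let $z_S$ be $z'$ plus a large positive multiple of a solution of \eqref{e:face}. Then the $\tilde y_v(z_S)$ have the required signs. By \eqref{e:normal} and induction on the layer, $y_v(z_S)=\tilde y_v(z_S)$.

For the second part, solve the linear equations
\[\tilde y_v(z)=a_v-\sum_{u\in S}\kappa^A_{vu}\varphi_u(a_u)\quad(v\in S),\qquad\lambda_i\cdot(z-z_S)=e_i .\]
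The solution nearest to $z_S$ tends to $z_S$ as $(a,e)\to0$, so the neurons outside $S$ keep their signs. They contribute nothing to the sum in \eqref{e:normal}, and induction gives $y_v(z)=a_v$ for $v\in S$.
\end{proof}

\section{Activation regions of Gaussian networks}\label{s:gauss}

Multiplying each $W^\ell$ by $\alpha_\ell>0$ and each $b^\ell$ by $\alpha_1\cdots\alpha_\ell$ is a linear automorphism of $\Omega$. It preserves the signs of all pre-activations and multiplies $\mathcal F$ by a positive constant, so it changes none of the terms of \eqref{e:GL}. We may thus assume that the entries of $W^1$ have variance $1/n_0$ and that all other weights have variance $2/n$.

\subsection{Sign symmetry}

Fix $x=(1,\dots,1)\in\R^{n_0}$. For balanced $A$, let $\mathcal O_A$ be the event that $s_v\,g^A_v\cdot x>0$ for all $v\in V$. A symmetry of the kind used in \cite{HN} lets us avoid conditioning on this event.

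For $\tau\in\{\pm1\}^V$, extended by $1$ to the inputs and the output, put $(\tau W)_{vu}=\tau_v\tau_uW_{vu}$. This preserves the law of $W$. For every $B$, it multiplies $g^B_v$ by $\tau_v$ and $\kappa^B_{vu}$ by $\tau_v\tau_u$. Call an event \emph{invariant} if every $\tau$ preserves it.

\begin{lemma}\label{l:symmetry}
For each balanced $A$, let $\mathcal E_A$ be an invariant event of probability at least $1-\pi$. With probability at least $1-\pi-2d\exp(-2n\omega^{-6})$, there is a balanced $A$ for which both $\mathcal O_A$ and $\mathcal E_A$ hold.
\end{lemma}

\begin{proof}
Fix a balanced $A$. Each $g^A_v\cdot x$ is a nonzero polynomial in $W$, so almost surely there is exactly one $\tau$ with $\tau W\in\mathcal O_A$. Hence $\PP(\mathcal O_A\cap\mathcal E_A)=2^{-|V|}\PP(\mathcal E_A)$. On $\mathcal O_A$, the active set of the network $(W,0)$ at $x$ is $A$, so the events $\mathcal O_A$ are disjoint. Now sum over balanced $A$. By Hoeffding's inequality, at most a fraction $2d\exp(-2n\omega^{-6})$ of the subsets of $V$ are unbalanced.
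\end{proof}

In the rest of this section and the next, $A$ is a fixed balanced set and $W$ has its unconditioned law.

\subsection{Concentration}

We use the standard bounds
\[\PP(|\chi^2_k-k|\ge tk)\le2e^{-kt^2/8}\quad(0<t<1),\qquad\PP(\chi^2_k\ge t)\le2^{k/2}e^{-t/4},\]
and the following \emph{net argument}. The unit sphere of $\R^k$ has a $\frac1{10}$-net of size at most $21^k$. If a linear map $\Phi$ satisfies $\|\Phi e\|^2\in[0.8,1.25]$ on this net, then its singular values lie in $[\frac12,2]$.

\begin{lemma}\label{l:norm}
Let $k\le d$. Fix $a_0,\dots,a_k\in\R^n$ and coordinate projections $\Pi_1,\dots,\Pi_k$ whose ranks are within $n\omega^{-2}$ of $n/2$. Let $G_1,\dots,G_k$ be independent $n\times n$ matrices with independent $N(0,2/n)$ entries. Put $f_0=a_0$ and $f_i=a_i+\Pi_iG_if_{i-1}$. With probability at least $1-\exp(-cn\omega^{-2})$,
\[0.9\sum_i\|a_i\|^2\le\|f_k\|^2\le1.1\sum_i\|a_i\|^2 .\]
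\end{lemma}

\begin{proof}
Given $f_{i-1}$, of norm $r$, we can write $f_i=a_i+r\sqrt{2/n}\,\Pi_i\xi$ with $\xi$ standard Gaussian. Put $t=1/(100\omega)$. Except with probability $4\exp(-ct^2n)$,
\[\sqrt{2/n}\,|a_i\cdot\Pi_i\xi|\le t\|a_i\|\qquad\text{and}\qquad\big|\tfrac2n\|\Pi_i\xi\|^2-1\big|\le t.\]
Then $\|f_i\|^2$ lies between $1-2t$ and $1+2t$ times $\|a_i\|^2+r^2$. Iterate, using $k\le\omega$.
\end{proof}

\subsection{Neighborliness}

\begin{proposition}\label{p:neighborly}
There is an invariant event $\mathcal N_A$ of probability at least $1-\exp(-\omega^2/5)$ such that $(W,A)$ is nondegenerate and neighborly on $\mathcal N_A\cap\mathcal O_A$.
\end{proposition}

\begin{proof}
Write $g_v=g^A_v$ and $k=\lceil n\omega^{-3}\rceil$. Let $\mathcal N_A$ be the event that
\begin{enumerate}
\item[(i)] $(W,A)$ is nondegenerate;
\item[(ii)] $\frac12\|\lambda\|\le\|\sum_v\lambda_vg_v\|\le2\|\lambda\|$ whenever $\lambda\in\R^V$ has at most $k$ nonzero entries;
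\item[(iii)] $|g_v\cdot x|\le\omega$ for all $v\in V$, and $L=\{v\in V:|g_v\cdot x|<\omega^{-5}\}$ has at most $3n\omega^{-4}$ elements.
\end{enumerate}
This event is invariant.

Condition (i) holds almost surely, since it follows from the nonvanishing of finitely many nonzero polynomials. To see that the relevant minors are nonzero, give weight $1$ to $\lceil n/3\rceil$ disjoint paths from the inputs through $A$, and weight $0$ to all other edges.

For (ii), fix a unit vector $\lambda$, with part $\lambda^\ell$ in layer $\ell$. Then $\sum_v\lambda_vg_v=(W^1)^Tf^1$, where
\[f^{d-1}=\lambda^{d-1},\qquad f^\ell=\lambda^\ell+\Pi_{A_\ell}(W^{\ell+1})^Tf^{\ell+1}.\]
Given $f^1$, the squared norm of this vector has the law of $\|f^1\|^2\chi^2_{n_0}/n_0$. By Lemma~\ref{l:norm} it lies in $[0.8,1.25]$ except with probability $\exp(-cn\omega^{-2})$. Apply the net argument on every support of size $k$. This involves at most $(21nd)^k=\exp(O(n\omega^{-3}\log n))$ vectors, so (ii) fails with probability at most $\exp(-cn\omega^{-2})$.

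For (iii), the numbers $g_v\cdot x$ in one layer are independent centered Gaussians, given the earlier layers. Their variance is $1$ in the first layer. By the $\chi^2$ bound for the first layer and Lemma~\ref{l:norm}, it lies in $[\frac12,2]$ in every layer, except with probability $\exp(-cn\omega^{-2})$. With such a variance, each number exceeds $\omega$ in absolute value with probability at most $2e^{-\omega^2/4}$, and each neuron lies in $L$ with probability at most $2\omega^{-5}$. A union bound and Hoeffding's inequality give the stated probability for $\mathcal N_A$.

Now assume $\mathcal N_A\cap\mathcal O_A$, and suppose that neighborliness fails for a set $S$. Then there is a nonzero $\lambda\in\R^V$ with
\[\sum_v\lambda_vs_vg_v=0,\qquad\lambda_v\ge0\quad(v\notin S).\]
This is clear if the $g_v$, $v\in S$, are dependent. If \eqref{e:face} has no solution, it is Gordan's theorem of the alternative, applied on their common kernel.

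Taking the inner product with $x$ gives $\sum_v\lambda_v|g_v\cdot x|=0$. By (iii),
\[\sum_{v\notin S\cup L}\lambda_v\le\omega^6\sum_{v\in S}|\lambda_v|.\]
Therefore
\[\|\lambda\|_1\le\Big(\sqrt{|L|}+(1+\omega^6)\sqrt{|S|}\Big)\|\lambda\|\le3\sqrt n\,\omega^{-2}\|\lambda\| .\]
On the other hand, split $\lambda$ into blocks $\lambda_{(0)},\lambda_{(1)},\dots$ of $k$ entries, in decreasing order of absolute value. Then $\|\lambda_{(i)}\|\le\|\lambda_{(i-1)}\|_1/\sqrt k$ for $i\ge1$, and (ii) gives $\|\lambda_{(0)}\|\le4\sum_{i\ge1}\|\lambda_{(i)}\|$. Hence
\[\|\lambda\|\le5\|\lambda\|_1/\sqrt k\le15\,\omega^{-1/2}\|\lambda\|,\]
a contradiction.
\end{proof}

\section{Prescribing path sums}\label{s:tune}

\subsection{Subset sums of rank-one matrices}

\begin{lemma}\label{l:subset}
Let $q\le\omega$ and $K\le\omega^2$ be positive integers. Let $a_1,\dots,a_m\in\R^K$ satisfy $\sum_wa_wa_w^T=I$ and $\|a_w\|^2\le\omega^{-160}$. Let $G_1,\dots,G_m$ be independent standard Gaussian vectors in $\R^q$, and fix $\Xi\in\R^{q\times K}$ with Frobenius norm $\|\Xi\|_F\le\omega^{17}$. With probability at least $1/3$, some $T\subseteq\{1,\dots,m\}$ satisfies
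\[\Big\|\sum_{w\in T}G_wa_w^T-\Xi\Big\|_F\le\delta .\]
\end{lemma}

\begin{proof}
We find many subset sums that are nearly uncorrelated once the total sum is fixed, and apply the second moment method.

Let $a$ be the $m\times K$ matrix with rows $a_w^T$, and let $G$ be the $q\times m$ matrix with columns $G_w$. Put $N=qK$ and $\mu=\omega^{-40}$. For $\xi\in\{\pm1\}^m$, let $R(\xi)=a^T\operatorname{diag}(\xi)a$. Each entry of $R(\xi)$ is a signed sum whose squared coefficients total at most $\omega^{-160}$. For uniform $\xi$, Hoeffding's inequality applied to each entry at level $\mu/K$ gives
\[\PP(\|R(\xi)\|>\mu)\le2K^2\exp(-\omega^{76}/2).\]
By a union bound, we can fix $M=\lceil\exp(\omega^{36})\rceil$ sign vectors $\xi_i$ such that the matrices $R_i=R(\xi_i)$ and $R_{ij}=R(\xi_i\xi_j)$, $i\ne j$, all have operator norm at most $\mu$. The products $\xi_i\xi_j$ are entrywise.

Put $B_i=\operatorname{diag}(\xi_i)a-aR_i$. Then
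\begin{equation}\label{e:cov}
a^TB_i=0,\qquad B_i^TB_i=I-R_i^2,\qquad B_i^TB_j=R_{ij}-R_iR_j\quad(i\ne j).
\end{equation}
If $T_i$ is the set on which $\xi_i=1$, then
\[2\sum_{w\in T_i}G_wa_w^T=Ga(I+R_i)+GB_i .\]
By \eqref{e:cov}, $Ga$ is independent of the family $(GB_i)_i$. With probability at least $1/2$ we have $\|Ga\|_F^2\le2N$; condition on such a value. Let $C_i\subset\R^N$ be the cube of side $\delta/N$ centered at $2\Xi-Ga(I+R_i)$. Its points have norm at most $3\omega^{17}$. If $GB_i\in C_i$, then $T_i$ is as required.

The standard Gaussian measure $\pi_i$ of $C_i$ satisfies
\[\pi_i\ge(\delta/N)^N(2\pi)^{-N/2}\exp(-5\omega^{34})\ge\exp(-\omega^{35}),\]
so $\sum_i\pi_i\to\infty$ as $n\to\infty$. By \eqref{e:cov}, the covariance of each $GB_i$, and of each pair $(GB_i,GB_j)$ with $i\ne j$, is within $3\mu$ of the identity in operator norm. On $C_i$ and on $C_i\times C_j$, their densities therefore differ from the standard Gaussian densities by a factor
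\[\exp\big(O(\mu(N+\omega^{34}))\big)=1+O(\omega^{-6}).\]
Let $X$ count the indices $i$ with $GB_i\in C_i$. Then $\mathbb EX=(1+o(1))\sum_i\pi_i$ and $\mathbb EX^2\le\mathbb EX+(1+o(1))(\sum_i\pi_i)^2$. So $X>0$ with conditional probability at least $(\mathbb EX)^2/\mathbb EX^2=1-o(1)$.
\end{proof}

\subsection{Memory neurons, decoders and switches}\label{s:layout}

Assume $d\ge8$, and put
\[p=\lfloor d/4\rfloor-1,\qquad k=\lfloor\log_2\omega\rfloor,\qquad q=2^k,\qquad\ell_s=d-2(p+1-s)\]
for $0\le s\le p+1$. Then $p\ge d/12$, $\ell_0\ge d/2$ and $\ell_{p+1}=d$. We assign three roles to neurons \emph{outside} $A$, in a way that depends only on $A$.
\begin{itemize}
\item The set $J$ of \emph{memory neurons} consists of all neurons outside $A$ in layers $1,\dots,\ell_0$.
\item For $1\le s\le p$, choose a set $Q_s$ of $q$ \emph{decoders} in layer $\ell_s$. Put $Q_{p+1}=\{o\}$.
\item For $1\le s\le p+1$, choose a set $H_s$ of \emph{switches} in layer $\ell_s-1$, made of $\lceil\omega^7\rceil$ disjoint \emph{pools} of size $m=\lceil n\omega^{-25}\rceil$. Put $H=\bigcup_sH_s$.
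\end{itemize}
When a memory neuron $j$ has been specified, we write $Q_0=\{j\}$. We have $pq+1\le\omega^2$, and the set
\[S_j=\{j\}\cup Q_1\cup\dots\cup Q_p\cup H\]
has at most $\omega^2+n\omega^{-17}\le n\omega^{-16}$ elements.

\begin{definition}
A \emph{target} for $j\in J$ is an array of numbers $\kappa^*_{vu}\in[-n^{-1/2},n^{-1/2}]$, indexed by the pairs $u\in Q_r$, $v\in Q_s$ with $0\le r<s\le p+1$. The pair $(W,A)$ is \emph{tunable} if, for every $j\in J$ and every target, there is $T\subseteq H$ with
\[|\kappa^{A\cup T}_{vu}-\kappa^*_{vu}|\le2\delta\qquad\text{for all these pairs.}\]
\end{definition}

Tunability is invariant, since the set of targets is closed under sign changes.

\begin{proposition}\label{p:tunable}
The pair $(W,A)$ is tunable with probability at least $1-\exp(-\omega^6)$.
\end{proposition}

\begin{proof}
\emph{Step 1: conditioning of the signals.} Fix $j\in J$, $T\subseteq H$ and $1\le s\le p+1$. Put $B=A\cup T$ and $U_s=Q_0\cup\dots\cup Q_{s-1}$, so that $U_s\cap B=\emptyset$. Define a matrix $X_s$ with rows indexed by $V_{\ell_{s-1}}$ and columns by $U_s$. Its $(w,u)$ entry is $1$ if $w=u$, is $\kappa^B_{wu}$ if $w\in B$, and is $0$ otherwise. For $w$ in the next layer, $\ell_s-1$, we have
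\[Y_w:=(\kappa^B_{wu})_{u\in U_s}=X_s^TW_w .\]

For a unit vector $e\in\R^{U_s}$, the vector $X_se$ is the last term of the recursion $f_\ell=a_\ell+\Pi_{B\cap V_\ell}W^\ell f_{\ell-1}$. Here $a_\ell$ is the part of $e$ in layer $\ell$, and the recursion starts with $f_\ell=a_\ell$ in the layer of $j$. So Lemma~\ref{l:norm} applies. There are only $\exp(O(n\omega^{-16}))$ choices of $j$, $T$, $s$ and a net vector. Hence, except with probability $\exp(-cn\omega^{-2})$,
\begin{equation}\label{e:X}
\text{for all }j,T,s,\text{ the singular values of }X_s\text{ lie in }[\tfrac12,2].
\end{equation}

\emph{Step 2: choosing the switches.} Fix $j$ and a target. We choose $T_s=T\cap H_s$ for $s=1,\dots,p+1$ in turn. For $w$ in layer $\ell_s-1$, let $G_w=\sqrt{n/2}\,(W_{vw})_{v\in Q_s}$, a standard Gaussian vector. The matrix $(\kappa^B_{vu})_{v\in Q_s,\,u\in U_s}$ equals
\begin{equation}\label{e:block}
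O+\sqrt{2/n}\sum_{w\in T_s}G_wY_w^T,\qquad\text{where}\quad O=\sqrt{2/n}\sum_{w\in A_{\ell_s-1}}G_wY_w^T .
\end{equation}
It is unaffected by later switches. Let $T_s$ be the first subset of $H_s$, in a fixed order, that brings it within Frobenius distance $\delta$ of the corresponding block $\kappa^*_s$ of the target. If there is none, put $T_s=\emptyset$ and say that stage $s$ \emph{fails}. Thus $T_s$ depends only on $W^1,\dots,W^{\ell_s}$.

Condition on $W^1,\dots,W^{\ell_{s-1}}$. This determines $T_1,\dots,T_{s-1}$ and $X_s$. Suppose that the singular values of $X_s$ lie in $[\frac12,2]$. The $Y_w$ are then independent centered Gaussian vectors of dimension at most $\omega^2$, with covariance between $I/(2n)$ and $8I/n$. Write $\Sigma_P=\sum_{w\in P}Y_wY_w^T$. By the $\chi^2$ bounds and the net argument, except with probability $\exp(-c\omega^8)$,
\[\|Y_w\|^2\le\frac{\omega^8}n\ \text{ for all }w,\qquad\frac m{8n}I\preceq\Sigma_P\preceq I\ \text{ for each pool }P\subseteq H_s,\]
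and $\Sigma_{A_{\ell_s-1}}\preceq32I$. Given these vectors, the rows of $O$ are independent centered Gaussians with covariance at most $64I/n$. Since $O$ has at most $\omega^3$ entries, $\|O\|_F^2\le\omega^8/n$ except with probability $\exp(-c\omega^8)$.

Condition also on such values of the $Y_w$ and $O$. The $G_w$ with $w\in H_s$ are still independent standard Gaussians. For a pool $P$, put
\[a_w=\Sigma_P^{-1/2}Y_w\quad(w\in P),\qquad\Xi=\sqrt{n/2}\,(\kappa^*_s-O)\,\Sigma_P^{-1/2}.\]
Then $\sum_{w\in P}a_wa_w^T=I$ and
\[\|a_w\|^2\le8\omega^8/m\le\omega^{-160},\qquad\|\Xi\|_F^2\le16\omega^8n/m\le\omega^{34}.\]
For $T_s\subseteq P$, the difference between \eqref{e:block} and $\kappa^*_s$ is
\[\sqrt{2/n}\,\Big(\sum_{w\in T_s}G_wa_w^T-\Xi\Big)\Sigma_P^{1/2}.\]
By Lemma~\ref{l:subset}, each pool contains a suitable subset with probability at least $1/3$, independently of the other pools. So the probability that \eqref{e:X} holds and some stage fails is at most
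\[d\big(\exp(-c\omega^8)+(2/3)^{\omega^7}\big)\le\exp(-\omega^7/3).\]

\emph{Step 3: all targets at once.} A target has at most $\omega^4$ entries. So for each $j$, at most $\delta^{-\omega^4}=\exp(\omega^6)$ targets have all entries in $\delta\mathbb Z$. Every target is entrywise within $\delta$ of one of these. A union bound over them and over $j$ finishes the proof.
\end{proof}

\section{Persistently pseudoshattered batches}\label{s:shatter}

This section is deterministic. All the points we construct lie on or near the boundary of the region with active set $A$. Apart from the output bias, we perturb only incoming parameters of neurons outside $A$. Such a perturbation has no effect where its neuron is strictly negative, so different parts of the batch do not interfere.

\subsection{Depth at least eight}

\begin{proposition}\label{p:deep}
Let $d\ge8$, and let $(W,A)$ be nondegenerate, neighborly and tunable. Then $\PD(W,b)\ge cDd\log n$ for every $b$.
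\end{proposition}

\begin{proof}
We use the notation of Section~\ref{s:layout}, and put $M=pk$.

\emph{Step 1: an ideal decoder.} Let $\Lambda(t)=1-|2t-1|$ on $[0,1]$, and let $\Lambda^a$ be its $a$th iterate. For every $e\in\{\pm1\}^M$ there is $t\in[0,1]$ with
\begin{equation}\label{e:bits}
e_a\big(\Lambda^a(t)-\tfrac12\big)\ge2^{-M-1}\qquad(1\le a\le M).
\end{equation}
Indeed, put $t_{M+1}=\frac12$. For $a=M,\dots,1$, let $t_a=t_{a+1}/2$ if $e_a=-1$, and $t_a=1-t_{a+1}/2$ otherwise. Take $t=t_1/2$. Then $\Lambda^a(t)=t_a$, which is an odd multiple of $2^{-(M+2-a)}$ on the required side of $\frac12$.

For $1\le r\le k$, the function $\Lambda^r$ vanishes at $0$, has slopes $\pm2^r$, and has breakpoints in $q^{-1}\mathbb Z$. So on $[0,1]$,
\[\Lambda^r(t)=\sum_{l=0}^{q-1}\gamma_{r,l}\,\sigma(t-l/q),\qquad|\gamma_{r,l}|\le2q .\]
Write $Q_s=\{v_{s,0},\dots,v_{s,q-1}\}$ for $1\le s\le p$. Put $\beta_{v_{s,l}}=-l/q$ and $\beta_o=-\frac12$. Write each $a\in\{1,\dots,M\}$ as $a=(s_a-1)k+r_a$ with $1\le r_a\le k$. Given $j\in J$, define
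\[\gamma^a_{vu}=\begin{cases}1&u=j,\ v\in Q_1,\\ \gamma_{k,l}&u=v_{s,l},\ v\in Q_{s+1},\ 1\le s<p,\\ \gamma_{r_a,l}&u=v_{s_a,l},\ v=o,\\ 0&\text{otherwise.}\end{cases}\]
For $t\in[0,1]$, the recursion
\begin{equation}\label{e:ideal}
\zeta_j=t,\qquad\zeta_v=\beta_v+\sum_u\gamma^a_{vu}\,\sigma(\zeta_u)
\end{equation}
gives $\zeta_{v_{s,l}}=\Lambda^{(s-1)k}(t)-l/q$ and $\zeta_o=\Lambda^a(t)-\frac12$. All these values lie in $[-1,1]$.

\emph{Step 2: the batch.} Since $2q/n\le n^{-1/2}$, the numbers
\[\kappa^*_{vu}=n^{r-s}\gamma^a_{vu}\qquad(u\in Q_r,\ v\in Q_s,\ r<s)\]
form a target for $j$. Let $T_{j,a}\subseteq H$ be given by tunability.

Let $j$ lie in layer $\ell$, and let $z_j=z_{S_j}$ be the point from Lemma~\ref{l:chart}. Choose a set $I_j$ of at least $n_{\ell-1}/4$ elements of $A_{\ell-1}$, or of input vertices if $\ell=1$, such that the vectors $g^A_i$, $i\in I_j\cup S_j$, are linearly independent. This is possible by nondegeneracy, because $|S_j|\le n/12$.

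Fix a small $\rho>0$. For each $j\in J$, $i\in I_j$ and $1\le a\le M$, Lemma~\ref{l:chart} gives a point $z_{j,i,a}$ at which
\begin{itemize}
\item the active hidden neurons are exactly those of $A\cup T_{j,a}$;
\item the vanishing hidden neurons are exactly $j$ and the decoders;
\item $h^{\ell-1}_{i'}(z_{j,i,a})-h^{\ell-1}_{i'}(z_j)=\rho\,\mathbf 1_{i'=i}$ for all $i'\in I_j$.
\end{itemize}
Here we prescribe the pre-activation $\rho$ on $T_{j,a}$, $-\rho$ on the other switches, and $0$ on the rest of $S_j$. For the last property we take $\lambda_{i'}=g^A_{i'}$. No neuron of $S_j$ precedes layer $\ell$, so the difference in question equals $g^A_{i'}\cdot(z_{j,i,a}-z_j)$.

\emph{Step 3: the perturbation.} Let signs $e_{j,i,a}$ be given. For each $(j,i)$, choose $t_{j,i}$ satisfying \eqref{e:bits} for the signs $(e_{j,i,a})_a$. For each $j\in J$, in layer $\ell$, put
\[\dot W_{ji}=t_{j,i}/\rho\quad(i\in I_j),\qquad\dot b_j=-\sum_{i\in I_j}\dot W_{ji}\,h^{\ell-1}_i(z_j).\]
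Put $\dot b_v=n^{-s}\beta_v$ for $v\in Q_s$, $1\le s\le p+1$. Set all other entries of $\dot\theta$ to $0$.

Lemma~\ref{l:tangent} applies at $z_{j,i,a}$ and gives $\eta_j=t_{j,i}$. Put $\hat\eta_v=n^s\eta_v$ for $v\in Q_s$. Since $\sigma$ is positively homogeneous, the $\hat\eta_v$ satisfy \eqref{e:ideal} with $t=t_{j,i}$ and with $\gamma^a_{vu}$ replaced by $n^{s-r}\kappa^{A\cup T_{j,a}}_{vu}$. Each coefficient changes by at most $\delta'=2\delta n^{p+1}$.

Let $\Delta_s$ be the largest value of $|\hat\eta_v-\zeta_v|$ on $Q_0\cup\dots\cup Q_s$. Then $\Delta_0=0$ and
\[\Delta_s\le\omega^2\big((2q+1)\Delta_{s-1}+\delta'\big)\le\tfrac n2(\Delta_{s-1}+\delta'),\]
so $\Delta_s\le n^s\delta'$. Because $d\le\omega$ and $\delta=\exp(-\omega^2)$,
\[|\hat\eta_o-\zeta_o|\le2\delta n^d<n^{-d}\le2^{-M-1}.\]
By \eqref{e:bits}, $\eta_o$ has the strict sign $e_{j,i,a}$.

The points were chosen before the signs. So they are distinct and form a persistently pseudoshattered batch. Each of the first $\ell_0\ge d/2$ layers contains at least $n/3$ memory neurons. By \eqref{e:D} and $n_0\ge n$, the batch has size at least
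\[M\sum_{\ell=1}^{\ell_0}\frac{n\,n_{\ell-1}}{12}\ge\frac{MD}{48}\ge cDd\log n.\qedhere\]
\end{proof}

\subsection{Bounded depth}

We use the following theorem of Csik\'os, Mustafa and Kupavskii \cite{CMK}: for $N\ge4$, unions of $k$ half-spaces shatter some set of at least $cNk\log k$ points in $\R^N$.

\begin{proposition}\label{p:shallow}
Let $2\le d\le7$, and let $(W,A)$ be nondegenerate and neighborly. Then $\PD(W,b)\ge cDd\log n$ for every $b$.
\end{proposition}

\begin{proof}
For at least $n/6$ neurons $u\in V_1\setminus A$, the numbers $\kappa^A_{ou}$ have a common sign $e$. Among these choose at least $n/(7k)$ disjoint groups of size $k=\lfloor\sqrt n\rfloor$.

The neurons of a group $S$ vanish on an affine subspace of dimension $n_0-k$ through $z_S$. Near $z_S$ in this subspace, the active set is $A$ and only the neurons of $S$ vanish. Place there a scaled copy $Z_S$ of a set of at least $c(n_0-k)k\log k$ points shattered by unions of $k$ half-spaces.

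Let signs on $\bigcup_SZ_S$ be given. For each group, choose affine functions $\iota_u$ on $\R^{n_0}$, $u\in S$, such that $z\in Z_S$ has sign $e$ exactly when some $\iota_u(z)$ is positive. Scale them so that $|\kappa^A_{ou}|\iota_u(z)>1$ whenever $z\in Z_S$ and $\iota_u(z)>0$. Define $\dot\theta$ by $\dot W_u\cdot z+\dot b_u=\iota_u(z)$ and $\dot b_o=-e$, with all other entries $0$. At $z\in Z_S$, Lemma~\ref{l:tangent} gives
\[\eta_o=e\Big(-1+\sum_{u\in S}|\kappa^A_{ou}|\,\sigma(\iota_u(z))\Big),\]
which has the required strict sign. The batch has at least $cn_0n\log n$ points, and $D\le12n_0n$ by \eqref{e:D}.
\end{proof}

\section{Persistent pseudodimension at a typical parameter}\label{s:main}

\subsection{Matching bounds}

\begin{theorem}\label{t:main}
There are absolute constants $c,C,n_*>0$ with the following property. Consider the architecture $(n_0,n,\dots,n\,|\,1)$ with $d-1$ hidden layers, where $n_0\ge n\ge n_*$ and $2\le d\le n^{1/200}$. If $W$ is Gaussian, then with probability at least $1-\exp(-cn^{1/100})$, every choice of biases $b$ satisfies
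\[c\,Dd\log n\le\PD(W,b)\le\Pdim(\mathcal F)\le C\,Dd\log n .\]
\end{theorem}

\begin{proof}
Let $\mathcal E_A$ be the event $\mathcal N_A$ of Proposition~\ref{p:neighborly}, intersected with tunability if $d\ge8$. It is invariant. By Proposition~\ref{p:tunable} and Lemma~\ref{l:symmetry}, with probability at least $1-\exp(-\omega^2/6)$ some balanced $A$ satisfies both $\mathcal O_A$ and $\mathcal E_A$. Proposition~\ref{p:deep} or \ref{p:shallow} then gives the first inequality. A persistently pseudoshattered set is pseudoshattered with thresholds $F_\theta(z)$, which gives the second. The third is \eqref{e:global}, since $U\le nd\le n^2$.
\end{proof}

\begin{remark}\label{r:ae}
For $d=2$ the conclusion holds for almost every parameter. Indeed, if $W^1$ has rank $n$ and $W^2$ has no zero entry, then $(W,A)$ is nondegenerate and neighborly for every balanced $A$.
\end{remark}

In the next two corollaries, $c$ is the constant of Theorem~\ref{t:main}. Our batches lie on non-smooth points, but the obstruction to generalization is also present for data with a density.

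\begin{corollary}\label{c:gap}
Let $\theta$ satisfy the conclusion of Theorem~\ref{t:main}, and let $\epsilon>0$. There is an absolutely continuous probability distribution on $\R^{n_0}$ with the following property. For every sample of at most $\frac c2Dd\log n$ points from its support, there is $\theta'$ within $\epsilon$ of $\theta$ such that the event $\{F_{\theta'}>F_\theta\}$ has empirical frequency $0$ and probability at least $\frac12$.
\end{corollary}

\begin{proof}
Finitely many parameters within $\epsilon$ of $\theta$ realize all strict sign patterns on a batch of size at least $cDd\log n$. By continuity, their signs are constant on small disjoint closed balls around the batch points. Give these balls equal mass, spread uniformly. Choose the pattern that is negative exactly on the balls meeting the sample.
\end{proof}

The corollary concerns signs, and does not rule out bounds that use a margin.

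\begin{corollary}\label{c:gibbs}
Take a prior with Gaussian weights and any law for the biases, and let $\mathcal L:\Omega\to[0,1]$ be any empirical loss. Draw $\theta$ from the Gibbs posterior, whose density relative to the prior is proportional to $e^{-\beta\mathcal L}$. If $0\le\beta\le\frac c2n^{1/100}$, then $\PD(\theta)\ge cDd\log n$ with probability at least $1-\exp(-\frac c2n^{1/100})$.
\end{corollary}

\begin{proof}
The density is at most $e^\beta$.
\end{proof}

\subsection{The role of non-smooth points}

\begin{proposition}\label{p:upper}
Consider any ReLU architecture with one output, $d\ge2$ layers and $D$ parameters. Let $Z$ be persistently pseudoshattered at $\theta$. If at most $k$ hidden neurons vanish at each point of $Z$, then $|Z|\le CD(k+\log d)$. If $Z$ is parametrically smooth, then $|Z|\le CD\log d$.
\end{proposition}

\begin{proof}
For $\theta'$ near $\theta$, only the neurons that vanish at $z$ can change status there. Decide their status one at a time, in order of layer. This shows that whether $F_{\theta'}(z)>F_\theta(z)$ is determined by which of at most $2^{k+1}$ polynomials in $\theta'$ are positive. They have degree at most $d$. At a smooth point, one polynomial suffices.

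By \cite[Thm.~8.3]{AB}, any $N\ge D$ polynomials of degree at most $d$ in $D$ variables have at most $2(2eNd/D)^D$ positivity patterns. So if $|Z|\ge D$, then $2^{|Z|}\le2(2^{k+2}ed|Z|/D)^D$. Solving for $|Z|/D$ gives both claims.
\end{proof}

For almost every parameter, at most $n_0$ hidden neurons vanish at any point (\cite{Mas}; see \cite[Sec.~2.5]{GL}). So $\PD(\theta)\le CD(n_0+\log d)$ almost everywhere. The conclusion of Theorem~\ref{t:main} therefore fails for fixed $n_0$ and large $n$, and it fails for large $d=n=n_0$. Some lower bound on the input dimension and some upper bound on the depth are both necessary.

\begin{remark}\label{r:gap}
By Proposition~\ref{p:upper}, the persistent pseudodimension in Theorem~\ref{t:main} is not attained on a parametrically smooth batch when $n$ is large. This contradicts \cite[Prop.~3.15 and Cor.~3.16]{GL}. The argument there fixes a radius and then moves each non-smooth point to a nearby smooth one. The permitted displacement depends on the radius and may tend to $0$ with it, so no single smooth batch need work for all radii. This step is used for the second inequality of \eqref{e:GL}. The first inequality, and the bounds for smooth batches in \cite[Thm.~2]{GL}, do not depend on it.
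\end{remark}

\section{The rank gap at a typical parameter}\label{s:ranks}

Neighborliness also determines the outer terms of \eqref{e:GL}.

\begin{theorem}\label{t:ranks}
Under the hypotheses of Theorem~\ref{t:main}, and with the same probability, every $\theta=(W,b)$ satisfies
\[\frac D{18}\le\FD(\theta)\le D,\qquad\sup_Zr_\R\big(\mathbf JE^R_Z(\theta)\big)=n_0n^{d-1}+\sum_{i=0}^{d-1}n^i,\]
where $Z$ ranges over parametrically smooth batches.
\end{theorem}

\begin{proof}
Let $(W,A)$ be nondegenerate and neighborly. By Lemma~\ref{l:chart}, if $T\subseteq S\subseteq V$ and $|S|\le d$, then $(A\setminus S)\cup T$ is the active set on a nonempty open set of smooth points.

Let $j\in V\setminus A$ lie in layer $\ell$, and let $z$ range over such an open set for $A\cup\{j\}$. Project $\nabla_\theta F_\theta(z)$ onto the incoming weights of the neurons in $V\setminus A$. The result is $\kappa^A_{oj}h^{\ell-1}(z)$ in the block of $j$, and is $0$ in all other blocks. These vectors span a space of dimension at least $n_{\ell-1}/3$. Summing over $j$ and using \eqref{e:D} gives $\FD(\theta)\ge D/18$.

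The right side of the second formula counts the paths to $o$ that start at an input or with a bias edge. Every polynomial $E^R_z(\theta)$ is a linear combination of the monomials of these paths. Taking formal gradients is injective on polynomials without constant term. So it suffices to show that the span $\mathcal P$ of the $E^R_z(\theta)$ contains each path monomial.

If $B$ is the active set on an open set of smooth points, then $E^R_z(\theta)$ is affine in $z$ there, and its coefficients lie in $\mathcal P$. These coefficients are, for each input, the sum of the monomials of the paths from that input through $B$, and the corresponding sum for bias paths.

Take $S=\{v_\ell,\dots,v_{d-1}\}$ with $v_i\in V_i$, where $1\le\ell\le d$. Form the alternating sum of one such coefficient over the sets $B=(A\setminus S)\cup T$, $T\subseteq S$. Only the paths containing all of $S$ survive. For $\ell=1$, this isolates any given path from an input. For the bias coefficient, it gives the monomial of the path entering at layer $\ell$ and following $S$, plus monomials of bias paths entering earlier. Induction on $\ell$ completes the proof.
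\end{proof}

For $d=2$ the supremum is less than $D$. By Remark~\ref{r:ae}, the second inequality of \eqref{e:GL} then fails almost everywhere once $n_0\ge n$ and $n$ is large.

For $d\ge3$ the supremum exceeds $D$. The activation matrix has rank at least $r_\R(\mathbf JE^R_Z)$ by \cite[Prop.~7.4]{GL}, while the rank of $\mathbf JE^R_Z$ over the polynomial ring is at most $D$. So \cite[Question~7.5]{GL}, which asks whether the first of these ranks is always at most the last, has a negative answer at typical parameters.

Our argument works near a single activation region, where the features entering a neuron span at most $n_0+1$ dimensions. It therefore leaves open the case of hidden layers much wider than the input.

\begin{question}
Fix $0<\alpha<1$ and let $n_0=\lceil n^\alpha\rceil$. For each fixed $d\ge2$, is the persistent pseudodimension at Gaussian weights at least $c_\alpha Dd\log n$ with high probability, where $c_\alpha>0$ does not depend on $d$?
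\end{question}

\end{document}
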